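\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Risk Aversion Can Make Contracts Easier to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A principal offers contracts to a stream of identical agents. She knows neither their utility nor their effort levels, which are ordered by stochastic dominance. Cohen, Deligkas and Koren showed that with $k$ outcomes, $O(\eps^{-k-2})$ rounds suffice to come within $\eps$ of the best monotone-smooth contract. We ask whether risk aversion hinders or helps this learning. We show that the optimal exponent of $1/\eps$ lies between $k/4-O(1)$ and $2k/7+O(1)$. When all outcome probabilities are bounded away from zero, it remains in this range for risk-neutral agents, but falls to between $k/8-O(1)$ and $k/7+O(1)$ for strictly risk-averse ones. Thus, with many outcomes, a risk-averse agent of unknown utility is polynomially easier to learn from than an agent known to be risk-neutral.
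\end{abstract}

\section{Introduction}

A firm that hires many short-term workers for the same task can experiment with its wages. It sees what each worker produces, but not how hard she worked, what else she could have done, or how she values money. Ho, Slivkins and Vaughan~\cite{HSV} cast this as a multi-armed bandit problem. Cohen, Deligkas and Koren~\cite{CDK} brought risk aversion into the model. For identical agents whose effort levels are ordered by stochastic dominance, they discretized the \emph{monotone-smooth} contracts and learned an $\eps$-optimal contract in $O(\eps^{-k-2})$ rounds, for any fixed number $k$ of outcomes.

Later work has mostly concerned risk-neutral agents. Zhu et al.~\cite{Zhu} removed the dominance assumption. Ai, Simchi-Levi and Zhong~\cite{ASZ} then showed that the minimax regret over $T$ rounds, against all bounded contracts, is $\tilde\Theta(T^{k/(k+1)})$, even for identical agents. This corresponds to about $\eps^{-k-1}$ rounds. Polynomial bounds are known under further restrictions: a constant number of actions~\cite{BCMG}, diminishing returns to effort~\cite{CCDH}, or the first-order approach~\cite{Zuo}. For the model of~\cite{CDK} itself, we know of no upper bound with exponent below $k$, even for risk-neutral agents, and of no result in which the exponent depends on the attitude to risk.

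In~\cite{CDK}, risk aversion is an obstacle that the discretization must overcome. We ask whether the principal can exploit it, and we show that she can.

\subsection{Where a profitable effort level can hide}

The following informal picture guides the proofs. Pricing the effort levels that have already been seen turns out to be cheap, even if the utility is unknown. The expensive task is to rule out a profitable level that has never been seen.

Such a level can be chosen only in a small cap of a convex set of contracts, and the principal has to try every cap. Stochastic dominance places the outcome distributions on a curve of bounded length, which limits the number of caps to far fewer than $\eps^{-k}$. Strict risk aversion limits it further. The expected wage is then a strongly convex function of the utilities promised to the agent. Hence a cap of depth $\eps$ matters only if it lies within distance $O(\sqrt\eps)$ of the cheapest contract for a known level, and this halves the exponent.

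\paragraph{\bf Further related work.}
Using promised utilities as variables goes back to Grossman and Hart~\cite{GH}, and raising their increments to raise effort is the key step in~\cite{CDK}. Alternating between optimization and the discovery of new actions appears in~\cite{BCMG,CCDH}. Roth, Ullman and Wu~\cite{RUW} induce a target response by gradient descent. Our basic subroutine is a rescaled form of the iteration that~\cite{ASZ} uses for risk-neutral agents, which we analyze as mirror descent~\cite{NY} with an unknown mirror map. Covering a convex surface by projecting points onto it is due to Dudley~\cite{Dud}. Lower bounds that hide an action in a small region appear in~\cite{PSTZ,Zhu,ASZ}, without the dominance constraint.

\paragraph{\bf Our contributions.}
Let $\kappa=(1+\mathrm e^{1/4})/8=0.2855\ldots<2/7$. We prove the following bounds on the exponent of $1/\eps$ in the number of rounds.
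\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
Agents & Lower bound & Upper bound\\
\midrule
Any utility of bounded risk aversion & $(k-3)/4$ & $\kappa k+48$\\
Full support, risk-neutral & $(k-3)/4$ & $\kappa k+48$\\
Full support, strictly risk-averse & $(k-3)/8$ & $\kappa k/2+56$\\
\bottomrule
\end{tabular}
\end{center}
\begin{itemize}
\item The upper bounds (Theorem~\ref{thm:upper}) hold for an unknown utility and any number of effort levels. The first needs no assumption beyond those of~\cite{CDK}.
\item The lower bounds (Theorem~\ref{thm:lower}) hold even when the utility is known.
\item Since $\kappa/2<1/4$, the last two rows are separated for large $k$ (Corollary~\ref{cor}).
\end{itemize}
In each row the coefficients of $k$ differ by a factor below $8/7$, and we do not close this gap. The additive constants are not optimized. As they stand, the first row improves on~\cite{CDK} for $k\ge68$.

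\section{Preliminaries}

We use the model of~\cite{CDK}. Outcomes have known values $0<\pi(1)<\dots<\pi(k)=H$. A contract $w\in\mathbb R^k$ pays $w(i)\ge w_0$ for outcome $i$, where $w_0\in(0,H)$ is the minimum wage. Effort level $e\in\{1,\dots,n\}$ has outcome distribution $f_e$ and cost $c(e)$. Level $0$ is rejection, with $f_0=0$ and $c(0)=0$.

The agent has an increasing concave utility $u$, which we apply to vectors coordinatewise. At $v=u(w)$, her payoff from level $e$ is
\[
g_e(v)=\ip{f_e}{v}-c(e).
\]
She picks a maximizer $\hat e(w)$, and the principal earns $V(w)=\ip{f_{\hat e(w)}}{\pi-w}$.

\begin{assumption}[Stochastic dominance]\label{a:fosd}
If $e\ge e'$, then $\sum_{i\ge j}f_e(i)\ge\sum_{i\ge j}f_{e'}(i)$ for every $j$.
\end{assumption}
\begin{assumption}\label{a:ties}
Ties are broken in favor of the highest level.
\end{assumption}
\begin{assumption}[Bounded risk aversion]\label{a:bra}
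The utility is twice continuously differentiable. For a known $\rho>0$, it can be normalized so that $u(w_0)=0$ and $\rho\le u'\le1$ on $[w_0,2H]$.
\end{assumption}
In~\cite{CDK} it is assumed that $u'/r'$ is nondecreasing for a known reference utility $r$. This implies Assumption~\ref{a:bra} with $\rho=r'(2H)/r'(w_0)$. The next assumption is used only for the faster rate.
\begin{assumption}[Strict risk aversion and full support]\label{a:strict}
We have $u''\le-\rho$ on $[w_0,2H]$, and $f_e(i)\ge\rho$ for all $e\ge1$ and all $i$.
\end{assumption}

Let $W$ be the set of contracts in $[w_0,H]^k$ that are \emph{monotone-smooth}, meaning that both $w(i)$ and $\pi(i)-w(i)$ are nondecreasing in $i$. In each round the principal offers a contract and observes the outcome or the rejection. She \emph{learns} if, with probability at least $2/3$, she outputs a contract $w$ with $V(w)\ge\sup_WV-\eps$. The success probability can be boosted by repetition. As in~\cite{CDK}, the contracts offered and output need not belong to $W$. Our algorithm uses the box $X=[w_0,2H]^k$.

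The \emph{rank} of level $e$ is $R_e=\ip{f_e}{\iota}\in[0,k]$, where $\iota=(1,2,\dots,k)$.

\begin{lemma}\label{lem:chain}
If $e\ge e'$, then $\|f_e-f_{e'}\|_1\le2(R_e-R_{e'})$. If also $e'\ge1$ and $w\in W$, then $\ip{f_e}{\pi-w}\ge\ip{f_{e'}}{\pi-w}$.
\end{lemma}
\begin{proof}
The tail sums of $f_e-f_{e'}$ are nonnegative and add up to $R_e-R_{e'}$, and each coordinate is a difference of consecutive tail sums. The second claim follows by summation by parts.\qed
\end{proof}

Throughout, $k,\pi,w_0,\rho$ are fixed and $\eps$ is sufficiently small. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters, but not on $n$. A tilde also hides factors $\log^{O(1)}(1/\eps)$. We write $|\cdot|$ for the Euclidean norm and $\one_i$ for the $i$th unit vector. We will use John's theorem~\cite{John}: every convex body in $\mathbb R^k$ contains an ellipsoid whose $k$-fold dilation about its center contains the body.

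\section{Main Technical Result}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:fosd}--\ref{a:bra}, the principal can learn in $O(\eps^{-\kappa k-48})$ rounds. If Assumption~\ref{a:strict} also holds, she can learn in $O(\eps^{-\kappa k/2-56})$ rounds.
\end{theorem}

We first give the algorithm and derive the theorem from the guarantees of two subroutines, \textsc{Search} and \textsc{Test}. Both are built from a third one, \textsc{Descent}. All three are constructed afterwards.

\subsection{Algorithm}

Let $\gamma$ be a small constant multiple of $\eps$, rounded so that $1/\gamma$ is an integer. Put
\[
\eta=\gamma^7,\qquad t_{\max}=\rho H/(2k),\qquad Y=[w_0+\gamma,\,2H-\gamma]^k .
\]
Let $\mathcal B$ be the set of multiples of $\gamma$ in $(0,2H]$, and let $\Theta=\{\gamma,2\gamma,4\gamma,\dots\}\cap(0,t_{\max}/4]$.

A \emph{probe} offers a contract $w$ for $O(\eta^{-2}\log(1/\gamma))$ rounds and records the vector $\hat f$ of outcome frequencies. It is \emph{accurate} if $\|\hat f-f_{\hat e(w)}\|_1\le\eta$. We make polynomially many probes in $1/\gamma$, so by Hoeffding's inequality we can arrange that all are accurate with probability at least $0.9$.

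The algorithm keeps a list $\cA$ of frequency vectors. Initially $\cA$ holds the result of probing the constant contract $w_0$. The following \emph{phase} is then repeated.
\begin{enumerate}
\item For every $a\in\cA$ and $B\in\mathcal B$, run \textsc{Search}$(a,B)$, obtaining $\hat w_{a,B}\in Y$.
\item \emph{General version.} Run \textsc{Test}$(X,2H,\gamma)$ independently $\lceil\gamma^{-\kappa k-8}\rceil$ times.

\emph{Version for Assumption~\ref{a:strict}.} Repeat the following $\lceil\gamma^{-\kappa k/2-16}\rceil$ times. Draw $(a,B,\theta)$ uniformly from $\cA\times\mathcal B\times\Theta$. Put $L=C_0\sqrt\theta$ for a large constant $C_0$, and $Z=X\cap(\hat w_{a,B}+[-L/2,L/2]^k)$. Run \textsc{Test}$(Z,L,\theta)$.
\item Go through the vectors recorded in this phase, adding to $\cA$ each one whose $\ell_1$-distance from the current list exceeds $3\eta$. Stop if nothing was added, or if $|\cA|>2k/\eta+1$.
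\end{enumerate}
The output is the probed contract with the largest estimated profit $\ip{\hat f}{\pi-w}$.

If all probes are accurate, then by Lemma~\ref{lem:chain} the members of $\cA$ come from levels whose ranks differ by more than $\eta/2$. So the second stopping rule never applies, and there are $O(\gamma^{-7})$ phases.

For the analysis, fix a phase and assume that all earlier probes were accurate. Let $\cK$ be the set of levels $\sigma$ with $\|f_\sigma-a\|_1\le4\eta$ for some $a\in\cA$. Call a probe \emph{familiar} if it is accurate and the agent chooses a level in $\cK$. An accurate probe that is not familiar makes the list grow. Define
\[
U(v)=\max_{\sigma\in\cK}g_\sigma(v),\qquad
s_a(w)=U(u(w))-\ip{a}{u(w)}-\min_{v\in u(X)}\big(U(v)-\ip av\big).
\]
The \emph{slack} $s_a$ is nonnegative, $O(1)$-Lipschitz, and convex as a function of $u(w)$. If $b\in\cK$ attains the maximum in $U(u(w))$, then $f_b$ is a subgradient of $U$ there. In that case
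\begin{equation}\label{eq:slack}
\|f_b-a\|_1\le4\eta\quad\Longrightarrow\quad s_a(w)\le8H\eta .
\end{equation}

\begin{proposition}\label{prop:search}
\textsc{Search}$(a,B)$ makes $\tilde O(\gamma^{-18})$ probes. Suppose they are all familiar, and some $w\in Y$ has $s_a(w)\le\gamma^{2.9}$ and $B-\gamma\le\ip aw\le B$. Then the output $\hat w$ satisfies
\[
s_a(\hat w)=\tilde O(\gamma^3+s_a(w)),\qquad \ip a{\hat w}\le\ip aw+2\gamma,
\]
and some probed contract has profit at least $\ip a{\pi-w}-O(\gamma)$.
\end{proposition}

\begin{proposition}\label{prop:test}
Let $\gamma\le\theta\le L=O(1)$, and let $Z\subseteq X$ be a box with sides at most $L$. \textsc{Test}$(Z,L,\theta)$ draws random parameters and then makes $O(\gamma^{-18})$ probes. Suppose there are a level $e$ and a point $v^+$ with $v^++[-\theta,\theta]^k\subseteq u(Z)$ and
\begin{equation}\label{eq:margin}
g_e(v^+)-g_\sigma(v^+)\ge\theta\max\{|R_e-R_\sigma|,\gamma\}\qquad\text{for all }\sigma\in\cK .
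\end{equation}
Then, with probability $\tilde\Omega(\gamma^7(\theta/L)^{\kappa k})$, the parameters are such that the probes cannot all be familiar.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:upper}]
There are $O(\gamma^{-7})$ phases and each probe takes $\tilde O(\gamma^{-14})$ rounds. The two versions therefore use $\tilde O(\gamma^{-\kappa k-47})$ and $\tilde O(\gamma^{-\kappa k/2-55})$ rounds.

Fix $w^\star\in W$ with $V(w^\star)\ge\sup_WV-\gamma$, and put $e=\hat e(w^\star)$ and $v^\star=u(w^\star)$. Call a contract \emph{good} if its profit is at least $V(w^\star)-O(\gamma)$. It suffices to probe a good contract. If $e=0$, the constant contract $w_0$ is also rejected, and so it is good. Assume $e\ge1$.

Consider a phase in which all probes of Step~1 are familiar and none is good. We show that with probability at least $1-\gamma^8$, Step~2 contains a probe that is not familiar. The last phase of an accurate run contains only familiar probes, so a union bound over the phases then proves the theorem.

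\emph{Finding a margin.} For $\gamma\le t\le t_{\max}$ let $w^t=u^{-1}(v^\star+t\iota)$. Then $w^t\in Y$ and $|w^t-w^\star|=O(t)$. Let $b(t)\in\cK$ attain the maximum in $U(v^\star+t\iota)$. Call $t$ \emph{high} if $R_{b(t)}\ge R_e-\gamma$. If $t$ is high and $a\in\cA$ is within $4\eta$ of $f_{b(t)}$, then \eqref{eq:slack} and Lemma~\ref{lem:chain} give
\begin{equation}\label{eq:high}
s_a(w^t)\le8H\eta,\qquad \ip a{\pi-w^t}\ge V(w^\star)-O(t).
\end{equation}
Hence $2\gamma$ is not high, since otherwise Proposition~\ref{prop:search} would supply a good probe.

Let $\theta\in\Theta$ be such that $2\theta$ is not high. For $\sigma\in\cK$, the function $t\mapsto(g_e-g_\sigma)(v^\star+t\iota)$ is affine with slope $R_e-R_\sigma$, and it is nonnegative at $0$. At $t=2\theta$ it is at least $2\theta\gamma$ for $\sigma=b(2\theta)$, and therefore for every $\sigma\in\cK$. Its value at $t=\theta$ is thus at least $\theta|R_e-R_\sigma|$ and at least $\theta\gamma$. So \eqref{eq:margin} holds at $v^+=v^\star+\theta\iota$. Also $v^++[-\theta,\theta]^k\subseteq u(X)$.

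In the general version take $\theta=\gamma$. By Proposition~\ref{prop:test}, each test succeeds with probability $\tilde\Omega(\gamma^{\kappa k+7})$, which proves the claim.

\emph{Localizing under Assumption~\ref{a:strict}.} Take the largest $\theta\in\Theta$ for which $2\theta$ is not high. We claim that $|\hat w_{a,B}-w^\star|=O(\sqrt\theta)$ for some pair $(a,B)$. This is trivial if $\theta>t_{\max}/8$. Otherwise $4\theta$ is high. Choose $a$ as in \eqref{eq:high} for $w=w^{4\theta}$, and let $\hat w$ be the output given by Proposition~\ref{prop:search} for the matching $B$. Define
\[
w'=u^{-1}\big((u(w)+u(\hat w))/2\big)\in Y .
\]
By convexity, $s_a(w')=\tilde O(\gamma^3)\le\gamma^{2.9}$. We have $b(4\theta)\ne0$ because $R_e\ge1$, so $a(i)\ge\rho/2$ for all $i$. Moreover $(u^{-1})''=-u''/(u')^3\ge\rho$. Therefore
\[
\ip a{w'}\le\ip aw+\gamma-\Omega(|\hat w-w|^2).
\]
Apply Proposition~\ref{prop:search} again, now to $w'$. Together with \eqref{eq:high}, it shows that Step~1 probed a contract of profit at least $V(w^\star)-O(\theta)+\Omega(|\hat w-w|^2)$. That contract is not good, so $|\hat w-w|^2=O(\theta)$, and the claim follows.

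Step~2 draws this triple $(a,B,\theta)$ with probability $\tilde\Omega(\gamma^8)$. For large $C_0$, the box $u(Z)$ then contains $v^++[-\theta,\theta]^k$. Since $\theta/L=\Omega(\sqrt\gamma)$, each repetition succeeds with probability $\tilde\Omega(\gamma^{\kappa k/2+15})$, as required.\qed
\end{proof}

\subsection{Descent with an Unknown Utility}

Let $Z\subseteq X$ be a box, $\gamma^3\le\lambda\le\gamma^{-3}$, and $|p|=O(\gamma^{-3})$. Put $T=\gamma^{-18}$ and $\alpha=\gamma^{14}$. \textsc{Descent}$(p,\lambda,Z)$ starts at any $x_1\in Z$. For $t=1,\dots,2T$ it probes $x_t$, obtains $\hat f_t$, and sets
\[
x_{t+1}=\operatorname{clip}_Z\big(x_t-\alpha(\hat f_t-p+\lambda x_t)\big),
\]
where $\operatorname{clip}_Z$ is the projection onto $Z$. It returns $x_{2T}$. The iteration does not use $u$, yet it minimizes
\[
J(w)=U(u(w))-\ip p{u(w)}+\lambda\sum_i\int_{w_0}^{w(i)}t\,u'(t)\,dt .
\]
As a function of $v=u(w)$, the last term is strictly convex and has gradient $\lambda w$. So $J$ has a unique minimizer $\bar w$ over $Z$. For every $\xi\in X$ we can also write
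\begin{equation}\label{eq:J}
J(w)=U(u(w))-\ip{p-\lambda\xi}{u(w)}+\lambda D(w,\xi)+\text{const},
\end{equation}
where $D(w,\xi)=\sum_i\int_{\xi(i)}^{w(i)}(t-\xi(i))u'(t)\,dt$ lies between $\frac\rho2|w-\xi|^2$ and $\frac12|w-\xi|^2$.

\begin{lemma}\label{lem:descent}
If all probes of \textsc{Descent} are familiar, then $\lambda|x_t-\bar w|^2=O(\eta)$ for $T\le t\le2T$.
\end{lemma}
\begin{proof}
Extend $u$ linearly outside $[w_0,2H]$ and let
\[
\Psi(x)=\sum_i\int_{\bar w(i)}^{x(i)}\big(u(t)-u(\bar w(i))\big)\,dt .
\]
The gradient $u(x)-u(\bar w)$ is $1$-Lipschitz, and clipping does not increase $\Psi$. Also $\frac\rho2|x-\bar w|^2\le\Psi(x)\le\ip{x-\bar w}{u(x)-u(\bar w)}$.

By optimality, some subgradient $\bar f$ of $U$ at $u(\bar w)$ satisfies $\ip{\bar f-p+\lambda\bar w}{u(x)-u(\bar w)}\ge0$ for all $x\in Z$. By familiarity, $f_{\hat e(x_t)}$ is a subgradient of $U$ at $u(x_t)$. Subgradients are monotone, so
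\[
\ip{f_{\hat e(x_t)}-p+\lambda x_t}{u(x_t)-u(\bar w)}\ge\lambda\Psi(x_t).
\]
Hence $\Psi(x_{t+1})\le(1-\alpha\lambda)\Psi(x_t)+O(\alpha\eta+\alpha^2\gamma^{-6})$. The lemma follows because $\alpha\gamma^{-6}\le\eta$ and $\alpha\lambda T\ge1/\gamma$.\qed
\end{proof}

\subsection{Pricing the Known Effort Levels}

Here we prove Proposition~\ref{prop:search}. The slack is measured in unknown units of utility, so we only estimate it up to a factor. This is enough for a search along coordinate lines, which are the same in wages and in utilities. Let $\zeta=\gamma^3$.

\begin{lemma}\label{lem:oracle}
For $a\in\cA$ and $w\in X$, the value $\zeta+s_a(w)$ can be estimated within a factor $O(\log(1/\gamma))$ by $O(\log(1/\gamma))$ calls of \textsc{Descent}, provided their probes are familiar.
\end{lemma}
\begin{proof}
Let $E(\lambda)=\min_{x\in X}\big(s_a(x)+\lambda D(x,w)\big)$. Let $w_\lambda$ be the minimizer and $D_\lambda=D(w_\lambda,w)$. Then
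\[
\lambda D_\lambda\le E(\lambda)\le s_a(w),\qquad E(2\lambda)\le E(\lambda)+\lambda D_\lambda .
\]
Since $\min s_a=0$, we have $E(\zeta)=O(\zeta)$. Since $s_a$ is Lipschitz, $E(\lambda)\ge s_a(w)-O(1/\lambda)$. Summing over $\lambda=\zeta,2\zeta,4\zeta,\dots$ up to $1/\zeta$ gives
\[
s_a(w)-O(\zeta)\le\sum_\lambda\lambda D_\lambda\le O(\log(1/\gamma))\,s_a(w).
\]
By \eqref{eq:J} and Lemma~\ref{lem:descent}, the output $x_\lambda$ of \textsc{Descent}$(a+\lambda w,\lambda,X)$ satisfies $\lambda|x_\lambda-w_\lambda|^2=O(\eta)$. So $\zeta+\sum_\lambda\lambda|x_\lambda-w|^2$ is the required estimate.\qed
\end{proof}

\begin{lemma}\label{lem:nested}
Let $G:Y\to[\zeta,\infty)$ be $O(1)$-Lipschitz and convex as a function of $u(w)$. Suppose a query at $w$ returns a number in $[G(w),KG(w)]$. Then $O((K\log(1/\zeta))^k)$ queries suffice to obtain an answer of at most $2^kK\min G$.
\end{lemma}
\begin{proof}
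Consider first one variable, with minimizer $x^*$. Given an interval $I\ni x^*$, query $m+1$ equally spaced points, where $m=\lceil8K/\rho\rceil$. Let $\hat x$ have the smallest answer, and keep the part of $I$ within $|I|/4$ of $\hat x$.

We claim that either $x^*$ is kept or some queried point has $G\le2G(x^*)$. Suppose neither holds, and let $x'$ be the queried point nearest to $x^*$ on the side of $\hat x$. By convexity,
\[
G(x')<2\big(G(x')-G(x^*)\big)\le2\,\frac{|u(x')-u(x^*)|}{|u(\hat x)-u(x^*)|}\,G(\hat x)\le\frac{8G(\hat x)}{\rho m}\le\frac{G(\hat x)}K .
\]
This contradicts the choice of $\hat x$. If $x^*$ is kept for $O(\log(1/\zeta))$ steps, then every point of $I$ has $G\le2G(x^*)$. So in all cases the smallest answer lies in $[\min G,2K\min G]$.

Minimizing over one coordinate preserves the hypotheses on $G$. The one-variable procedure answers queries to this partial minimum, with $2K$ in place of $K$. Induction on the number of coordinates completes the proof.\qed
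\end{proof}

\begin{proof}[of Proposition~\ref{prop:search}]
\textsc{Search}$(a,B)$ applies Lemma~\ref{lem:nested} to
\[
G(x)=\zeta+s_a(x)+\max\{\ip ax-B,0\},
\]
answering the queries by Lemma~\ref{lem:oracle} after a rescaling. Its output $\hat w$ is the point with the smallest answer. Thus $G(\hat w)=\tilde O(\zeta+s_a(w))\le\gamma^{5/2}$, which gives the two displayed bounds.

Finally, \textsc{Search} runs \textsc{Descent}$(a+\hat w,1,X)$. By \eqref{eq:J}, the minimizer satisfies $D(\bar w,\hat w)\le s_a(\hat w)\le\gamma^{5/2}$. So $|x_t-\hat w|\le\gamma/2$ for $T\le t\le2T$. These points are interior to $X$, so no clipping occurs between them. Summing the updates gives
\[
\frac1T\sum_{t=T}^{2T-1}\hat f_t=a+\hat w-\frac1T\sum_{t=T}^{2T-1}x_t+\frac{x_T-x_{2T}}{\alpha T}=a+O(\gamma).
\]
Since $V(x_t)=\ip{\hat f_t}{\pi-\hat w}+O(\gamma)$, the average of these profits is $\ip a{\pi-\hat w}+O(\gamma)$. One of them is at least the average.\qed
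\end{proof}

\subsection{Uncovering a New Effort Level}

Here we prove Proposition~\ref{prop:test}. Put $\Gamma=L/\theta$ and $M=(k+1)/\gamma$, and let $w^Z$ be the lowest corner of $Z$. \textsc{Test}$(Z,L,\theta)$ works as follows, with all draws uniform.
\begin{enumerate}
\item Draw $a\in\cA$ and a power of two $\lambda\in[1/\Gamma,1]$. Let $\mathcal N$ be a maximal $\lambda$-separated subset of
\[
\Big\{\frac{a'-a}{\max\{|\ip{a'-a}{\iota}|,\gamma\}}:a'\in\cA\Big\}\cup\{\pm\one_1,\dots,\pm\one_k\}.
\]
\item Draw $m\in\{0,\dots,k\}$, vectors $n_1,\dots,n_m\in\mathcal N$, and numbers $\mu_1,\dots,\mu_m\in[-3k,3k]$. Draw $y$ from the ball of radius $C_1\lambda$ about the origin, for a large constant $C_1$. Put $q=\sum_i\mu_in_i+y$.
\item With $\lambda'=\lambda/(ML)$, run \textsc{Descent}$(a+q/M+\lambda'w^Z,\lambda',Z)$.
\end{enumerate}
Note that $\lambda=\Omega(\gamma)$ and $\Omega(\gamma^2)\le\lambda'\le1$. The next lemma says that stochastic dominance makes $\mathcal N$ essentially one-dimensional.

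\begin{lemma}\label{lem:net}
We have $|\mathcal N|=\tilde O(1/\lambda)$. If $\|f_b-a\|_1\le4\eta$, then for every $\sigma\in\cK$ the vector
\[
h_\sigma=\frac{f_\sigma-f_b}{\max\{|R_\sigma-R_b|,\gamma\}}
\]
is within $2\lambda$ of $\mathcal N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:chain}, $|h_\sigma|\le2$. Moving $f_\sigma$ and $f_b$ by $O(\eta)$ therefore changes the quotient by $O(\eta/\gamma)=o(\lambda)$, which gives the second claim.

Group all levels by the interval $[2^i\gamma,2^{i+1}\gamma)$ containing the denominator. There are $O(\log(1/\gamma))$ groups. Within a group the ranks span a length $O(2^i\gamma)$, and $|h_\sigma-h_{\sigma'}|=O(|R_\sigma-R_{\sigma'}|/(2^i\gamma))$. So the vectors of each group are covered by $O(1/\lambda)$ sets of diameter $\lambda/2$. Each such set accounts for at most one point of $\mathcal N$, apart from the $2k$ unit vectors.\qed
\end{proof}

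In the analysis, each of the $k$ dimensions will be paid for in one of three ways. The following lemma chooses the scale $\lambda$ that balances the three prices. For $\beta\in\mathbb R$ and $t\in[0,1]$, let
\[
\phi(\beta,t)=\begin{cases}t&\text{if }\beta<t,\\ \min\{\beta-t,\,1-\beta\}&\text{if }\beta\ge t.\end{cases}
\]

\begin{lemma}\label{lem:scale}
For all $\beta_1,\dots,\beta_k$ there is $t\in[0,1]$ with $\sum_i\phi(\beta_i,t)\le\kappa k$.
\end{lemma}
\begin{proof}
Let $t_1=\mathrm e^{1/4}/2$. Define a continuous nondecreasing function $\Phi$ by $\Phi(t)=t$ on $[0,\frac12]$ and $\Phi(t)=5t-4t\ln(2t)-2$ on $[\frac12,t_1]$. Extend it by $0$ to the left and by $4t_1-2$ to the right. Let $\psi(\beta)=\int\phi(\beta,t)\,d\Phi(t)$. For $0<\beta<1$,
\[
\psi'(\beta)=-\beta\Phi'(\beta)+\Phi(\beta)-2\Phi(2\beta-1).
\]
Since $2t_1-1<\frac12$, substitution shows that this vanishes for $\beta\le t_1$. For $\beta>t_1$ it is at most $(4t_1-2)-2(2t_1-1)=0$. Also $\psi$ is constant for $\beta\le0$ and nonpositive for $\beta\ge1$. Hence
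\[
\psi(\beta)\le\int t\,d\Phi(t)=t_1^2-\tfrac14=\kappa\,(4t_1-2)
\]
for every $\beta$. Now average over $t$ drawn from $d\Phi/(4t_1-2)$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:test}]
The hypothesis implies $\Gamma\ge2$. Write $\omega_\sigma=\max\{|R_e-R_\sigma|,\gamma\}$ and $S_\sigma=U-g_\sigma\ge0$ for $\sigma\in\cK$.

\emph{Step 1: a convex set on which $e$ beats all of $\cK$.}
Let $v^\circ$ maximize the concave function $g_e-U$ over the box $u(Z)$. By the optimality conditions and Carath\'eodory's theorem,
\[
f_e=\sum_{\sigma\in\Sigma}x_\sigma f_\sigma+\sum_\nu x_\nu\nu .
\]
Here $\Sigma\subseteq\cK$ consists of at most $k+1$ levels with $S_\sigma(v^\circ)=0$, and $(x_\sigma)$ is a probability vector. The vector $\nu$ ranges over the outer unit normals of the facets containing $v^\circ$, of which there are at most $k$, and $x_\nu\ge0$.

Choose $b\in\Sigma$ with the smallest $\omega_b$. Then $\omega'_\sigma:=\max\{|R_\sigma-R_b|,\gamma\}\le2\omega_\sigma$ for $\sigma\in\Sigma$. On $u(Z)$ define
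\[
F(v)=\sum_{\sigma\in\Sigma\setminus\{b\}}\frac{S_\sigma(v)}{\omega'_\sigma}+\Big(M-\sum_{\sigma\in\Sigma\setminus\{b\}}\frac1{\omega'_\sigma}\Big)S_b(v)+\sum_\nu\ip\nu{v^\circ-v}.
\]
The coefficient of $S_b$ is at least $1/\gamma$. So every term is convex and nonnegative, and $F(v^\circ)=0$. We claim that
\begin{equation}\label{eq:visible}
F(v)\le\theta/4\quad\Longrightarrow\quad g_e(v)-U(v)\ge\gamma^2/2 .
\end{equation}
Indeed, such a $v$ has $S_\sigma(v)\le\theta\omega_\sigma/2$ for all $\sigma\in\Sigma$, and it is closer than $v^+$ to each facet containing $v^\circ$. The affine function $g_e-\sum x_\sigma g_\sigma$ has gradient $\sum x_\nu\nu$. Its value at $v$ is therefore at least its value at $v^+$, which is at least $\theta\sum x_\sigma\omega_\sigma$ by \eqref{eq:margin}. Subtracting $\sum x_\sigma S_\sigma(v)$ proves \eqref{eq:visible}.

Let $\mathcal H$ be the list of the at most $2k$ vectors $h_\sigma$, for $\sigma\in\Sigma\setminus\{b\}$, and $\nu$. Let $q_0$ be their sum. Then
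\begin{equation}\label{eq:F}
F(v)=MS_b(v)-\ip{q_0}{v-v^\circ}.
\end{equation}

\emph{Step 2: a sufficient condition on the parameters.}
Put $\tau=\theta/12$ and
\begin{align*}
A&=\{v\in u(Z):F(v)\le\tau\},\\
Q&=\{z\in\mathbb R^k:|\ip z{v-v^\circ}|\le\tau/2\text{ for all }v\in A\}.
\end{align*}
Each vector of $\mathcal H$ lies in $2Q$. For $\nu$ this is immediate, and for $h_\sigma$ it follows from $\ip{h_\sigma}{v-v^\circ}=(S_b(v)-S_\sigma(v))/\omega'_\sigma$.

Suppose that for some $\xi\in u^{-1}(A)$,
\begin{equation}\label{eq:hit}
z:=M(a-f_b)+q-q_0-\tfrac\lambda L(\xi-w^Z)\in Q .
\end{equation}
By \eqref{eq:J} and \eqref{eq:F}, the objective of the call of \textsc{Descent} satisfies
\[
MJ(w)=F(u(w))-\ip z{u(w)-v^\circ}+\tfrac\lambda LD(w,\xi)+\text{const}.
\]
Let $\bar v=u(\bar w)$. Comparing the minimizer $\bar w$ with $\xi$ gives $F(\bar v)-\ip z{\bar v-v^\circ}\le3\tau/2$. If $F(\bar v)>\tau$, then $v^\circ+\tau(\bar v-v^\circ)/F(\bar v)\in A$ by convexity, and so $\ip z{\bar v-v^\circ}\le F(\bar v)/2$. In either case $F(\bar v)\le3\tau=\theta/4$.

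If all probes were familiar, Lemma~\ref{lem:descent} would give $|x_{2T}-\bar w|=O(\sqrt{\eta/\lambda'})=O(\gamma^{5/2})$. By \eqref{eq:visible}, level $e$ would then be strictly better than every level of $\cK$ at $x_{2T}$, a contradiction. It remains to bound the probability of \eqref{eq:hit}.

\emph{Step 3: choosing the scale.}
The set $A$ is a convex body. Let $r_1\le\dots\le r_k$ be the semi-axes of an ellipsoid given by John's theorem, and put $d_i=\tau/r_i$. In coordinates along these axes,
\begin{equation}\label{eq:john}
\{z:|z_i|\le d_i/(4k^2)\ \forall i\}\subseteq Q\subseteq\{z:|z_i|\le d_i/2\ \forall i\}.
\end{equation}
Write $d_i=\Gamma^{-\beta_i}$, so that $r_i/L=\Gamma^{\beta_i-1}/12$, and take $t$ from Lemma~\ref{lem:scale}. Let
\[
j=|\{i:\beta_i<t\}|,\qquad l=|\{i:\beta_i\le(1+t)/2\}|,
\]
and let $E_i$ denote the span of the first $i$ axes. With probability $\tilde\Omega(\gamma^7)$, the test draws $a$ within $4\eta$ of $f_b$ and $\lambda\in[\Gamma^{-t},2\Gamma^{-t})$. Condition on this event.

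\emph{Step 4: guessing $j$ vectors.}
By \eqref{eq:john}, each vector of $\mathcal H$ is within $\sqrt k\,\lambda$ of $E_j$. Choose $h^1,\dots,h^{m^*}\in\mathcal H$ whose projections to $E_j$ form a maximum-volume basis of the span of all these projections. Then $m^*\le j$. By Cramer's rule, every projection has coefficients in $[-1,1]$ in this basis. Hence $q_0=\sum_i\mu_i^*h^i+O(\lambda)$ with $|\mu_i^*|\le2k$.

By Lemma~\ref{lem:net}, with probability $\tilde\Omega(\lambda^j)$ the test draws $m=m^*$, with $|n_i-h^i|\le2\lambda$ and $|\mu_i-\mu_i^*|\le1/(4k)$ for all $i$. Condition on such draws. Since $\sum_i(\mu_i-\mu_i^*)h^i\in Q/2$ and $M|a-f_b|=O(\lambda)$, there is a vector $y_0$ of length $O(\lambda)$ such that \eqref{eq:hit} holds whenever $y\in y_0+P$, where
\[
P=\{z\in Q/2:|z|\le\lambda\}+\tfrac\lambda L\big(u^{-1}(A)-w^Z\big).
\]
For large $C_1$, the set $y_0+P$ lies in the ball from which $y$ is drawn.

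\emph{Step 5: the volume of $P$.}
By \eqref{eq:john}, the first summand of $P$ contains a box in $E_l$ with sides $\Omega(\min\{d_i,\lambda\})$ for $i\le l$. The set $A$ contains an ellipsoid $A'$ parallel to $E_l^\perp$, with semi-axes $r_i$ for $i>l$. Since $u'\le1$,
\[
\ip{u^{-1}(v)-u^{-1}(v')}{v-v'}\ge|v-v'|^2 .
\]
So $u^{-1}$, followed by the projection to $E_l^\perp$, does not decrease distances on $A'$. Hence it does not decrease $(k-l)$-dimensional volume. By Fubini's theorem,
\[
\Pr[y\in y_0+P]=\Omega\Big(\prod_{i\le l}\min\{d_i/\lambda,1\}\prod_{i>l}\frac{r_i}L\Big)
=\Omega\Big(\prod_{j<i\le l}\Gamma^{t-\beta_i}\prod_{i>l}\Gamma^{\beta_i-1}\Big).
\]
The product of the probabilities in Steps 3--5 is $\tilde\Omega(\gamma^7\Gamma^{-\sum_i\phi(\beta_i,t)})$, which is $\tilde\Omega(\gamma^7\Gamma^{-\kappa k})$ by the choice of $t$.\qed
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
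Let $k\ge4$ and fix any utility $u$ satisfying Assumption~\ref{a:bra}. Let the principal know $u$ and use arbitrary contracts with wages at least $w_0$. Under Assumptions~\ref{a:fosd} and~\ref{a:ties}, learning requires $\Omega(\eps^{-(k-3)/4})$ rounds.

If we also require $f_e(i)\ge1/(2k)$ for all $e\ge1$ and all $i$, the same bound holds for linear $u$, and the bound $\Omega(\eps^{-(k-3)/8})$ holds for every $u$.
\end{theorem}

We use unprofitable effort levels to cut out a product of polygons, and hide a profitable level at one of its vertices. In this section constants may also depend on $u$, and the auxiliary notation is independent of Section~3.

\paragraph{\bf The instances.}
Let $P=\pi(k)-\pi(1)$ and $\bar w(i)=w_0+\alpha(\pi(i)-\pi(1))$, where $0<\alpha\le1/(8k)$ is a constant with $\bar w(k)<H$. Scale $u$ so that $u'(\bar w(k))=1$. We describe a contract $w$ by $z=u(w)-u(\bar w)$. Note that $z_1\ge0$.

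For the first statement let $f=(\one_1+\one_k)/2$, and for the other two let $f$ be uniform. Define $\Delta_i=f(i)/u'(\bar w(i))\in[0,f(i)]$ for $i\ge2$, and $\Delta_1=-\sum_{i\ge2}\Delta_i$. Write $m=\ip\Delta z$. Concavity of $u$ in the coordinates $i\ge2$, together with $\Delta_1z_1\le0$, gives
\begin{equation}\label{eq:cost}
\ip f{w-\bar w}\ge m .
\end{equation}
Set
\[
J=\lfloor k/2\rfloor-1,\quad \beta=\frac1{32Jk},\quad \delta=\frac{16k\eps}P,\quad \theta=2(k+1)H\delta .
\]
For the bounds with exponent $(k-3)/4$, let $L$ be a small constant. For the last bound, let $L$ be a small constant times $\sqrt\delta$. Let $N$ be a small constant times $\sqrt{L/\theta}$, rounded down.

Divide a right angle into $2N$ equal angles $\chi$. Put $\varphi_r=2r\chi$ for $0\le r\le N$, $\psi_r=(2r-1)\chi$ for $1\le r\le N$, and $L'=L/\cos\chi$. For $1\le j\le J$ define
\begin{align*}
n_j(\varphi)&=\cos\varphi\,(\one_{2j}-\one_1)+\sin\varphi\,(\one_{2j+1}-\one_1),\\
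t_{j,r}&=\frac12-\frac{2j-1+r/N}{8J}\in\Big[\frac14,\frac12\Big].
\end{align*}
For $s\in\{1,\dots,N\}^J$ let $y_s=\beta^2\sum_j\big(\ip{n_j(\psi_{s_j})}z-L'\big)$. The table lists the levels in increasing order, with the pairs $(j,r)$ ordered lexicographically.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Level & Distribution minus $f$ & Payoff minus middle payoff\\
\midrule
bottom & $-\Delta/2$ & $-m/2$\\
$(j,r)$ & $-t_{j,r}\Delta+\beta n_j(\varphi_r)$ & $-t_{j,r}m+\beta(\ip{n_j(\varphi_r)}z-L)$\\
middle & $0$ & $0$\\
hidden $s$ & $\delta\big(\Delta/2+\beta^2\sum_jn_j(\psi_{s_j})\big)$ & $\delta(m/2+y_s)$\\
top & $\delta\Delta$ & $\delta(m-\theta)$\\
\bottomrule
\end{tabular}
\end{center}
The last column determines the costs up to a common constant. We give the bottom level cost zero, so no contract is rejected. Instance $I_s$ has the single hidden level $s$, and instance $I_0$ has none.

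Each listed distribution is at least $f/2$ coordinatewise. The tail sums of $\Delta$ from any index $i\ge2$ are at least $1/k$. Those of $n_j(\varphi)$ lie in $[0,2]$ and are $1$-Lipschitz in $\varphi$. The choices of $t_{j,r}$ and $\beta$ therefore give Assumption~\ref{a:fosd}.

Costs also increase with effort. A level with distribution $f+d$ and relative payoff $\ip dz-x$ costs $\ip d{u(\bar w)}+x$ plus the common constant, and the first term increases down the table. The term $x$ can drop only on reaching the middle level, by $O(L)$, or the top level, by $O(\delta L)$. At these steps the first term rises by $\Omega(1)$ and $\Omega(\delta)$, respectively.

\begin{lemma}\label{lem:gain}
In $I_s$, every contract with profit at least $\sup_WV-\eps$ induces the hidden level.
\end{lemma}
\begin{proof}
Let $\bar V=\ip f{\pi-\bar w}$. A level below the middle yields profit at most $\ip f\pi-P/(4k)+2\beta P-w_0\le\bar V$. The middle level is chosen only if $m\ge0$, so by \eqref{eq:cost} it yields at most $\bar V$. The top level is chosen only if $m\ge\theta$. Since $f+\delta\Delta\ge(1-k\delta)f$, it yields at most
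\[
\ip f\pi+\delta H-(1-k\delta)(\ip f{\bar w}+\theta)\le\bar V .
\]

Now take $(z_{2j},z_{2j+1})=L'(\cos\psi_{s_j},\sin\psi_{s_j})$ for each $j$. Set the other coordinates below $k$ to zero, and choose $z_k$ so that $m=0$. For small $L$ this contract $w$ lies in $W$. The hidden level has relative payoff zero, no level has more, and the top level has less. So the hidden level is chosen.

As $\pi-w$ is nondecreasing, $\ip{n_j(\psi_{s_j})}{\pi-w}\ge0$ and $\ip\Delta{\pi-w}\ge(P-w(k)+w_0)/k\ge P/(2k)$. Thus
\[
V(w)\ge\bar V-\ip f{w-\bar w}+4\eps .
\]
The term $\ip f{w-\bar w}$ is zero if $u$ is linear. It is also zero if $f=(\one_1+\one_k)/2$, since then $z_k=0$. In general it equals $m+O(L^2)$ by Taylor's theorem, which is at most $2\eps$ for the smaller choice of $L$. In each case $V(w)\ge\bar V+2\eps$.\qed
\end{proof}

\begin{lemma}\label{lem:disjoint}
No contract induces the hidden level in two different instances.
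\end{lemma}
\begin{proof}
Suppose the hidden level is chosen at $z$ in $I_s$. Comparing it with the middle and top levels gives $-2y_s\le m\le2(\theta+y_s)$, and so $y_s\ge-\theta/2$. Comparing it with level $(j,r)$ gives
\[
\beta\big(\ip{n_j(\varphi_r)}z-L\big)\le t_{j,r}m+\delta(m/2+y_s)\le2(\theta+y_s).
\]
We have $n_j(\psi_r)=(n_j(\varphi_{r-1})+n_j(\varphi_r))/(2\cos\chi)$, so each term $\ip{n_j(\psi_{s_j})}z-L'$ is at most $4(\theta+y_s)/\beta$. Summing gives $y_s\le4J\beta(\theta+y_s)\le(\theta+y_s)/2$, that is, $y_s\le\theta$. Each term is therefore at most $O(\theta)$, while their sum is at least $-O(\theta)$. Consequently, for all $j$ and $r$,
\[
\ip{n_j(\varphi_r)}z\le L+O(\theta),\qquad \ip{n_j(\psi_{s_j})}z\ge L'-O(\theta)>0 .
\]

Suppose the same holds for $s'$ with $s'_j\ne s_j$. Choose $\varphi_r$ between $\psi_{s_j}$ and $\psi_{s'_j}$. Then $n_j(\varphi_r)$ is a nonnegative combination of $n_j(\psi_{s_j})$ and $n_j(\psi_{s'_j})$ whose coefficients sum to at least $1$. It follows that $L'-L=O(\theta)$. But $L'-L\ge L\chi^2/2=\Omega(L/N^2)$, which contradicts the choice of $N$.\qed
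\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Run an algorithm for $T$ rounds on $I_0$. By Lemma~\ref{lem:disjoint}, its offers and its output would induce the hidden level for at most $T+1$ values of $s$. The run on $I_s$ can be coupled to agree with this run until the hidden level is first induced. By Lemma~\ref{lem:gain}, the success probability for a uniformly random $s$ is at most $(T+1)/N^J$. Finally, $J\ge(k-3)/2$, and $N$ is $\Omega(\eps^{-1/2})$ or $\Omega(\eps^{-1/4})$ for the two choices of $L$.\qed
\end{proof}

\section{Applications}

We now compare two standard kinds of agent, on instances in which all outcome probabilities are at least $1/(2k)$.

\paragraph{\bf Risk-neutral agents.}
Without a minimum wage, the principal could sell the project to the agent and would only have to learn one price. In the instances of Theorem~\ref{thm:lower} the minimum wage prevents her from extracting the surplus in this way. She needs $\Omega(\eps^{-(k-3)/4})$ rounds, although the agent has only $O(\eps^{-1/2})$ effort levels.

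\paragraph{\bf Strictly risk-averse agents.}
Suppose that $u$ is twice continuously differentiable, and that the principal knows only two positive constants between which $-u''/u'$ lies on $[w_0,2H]$. This covers logarithmic, isoelastic and exponential utilities. Then Assumptions~\ref{a:bra} and~\ref{a:strict} hold for a known $\rho$, and $O(\eps^{-\kappa k/2-56})$ rounds suffice.

\begin{corollary}\label{cor}
For every fixed $k\ge530$, on these instances the optimal number of rounds for strictly risk-averse agents of unknown utility is smaller than that for risk-neutral agents by a factor $\eps^{-\Omega(1)}$.
\end{corollary}
\begin{proof}
For these $k$ we have $\kappa k/2+56<(k-3)/4$.\qed
\end{proof}

Some condition on the support is necessary for the faster rate, since the first statement of Theorem~\ref{thm:lower} holds for every utility.

\section{Conclusions}

With identical agents and many outcomes, an adaptive principal needs far fewer rounds than there are contracts in an $\eps$-grid. Under full support, strict risk aversion roughly halves the exponent again, and the principal need not know the utility to obtain this gain.

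The main open question is the exact coefficient of $k$, which we have placed between $1/4$ and $(1+\mathrm e^{1/4})/8$. It would also be useful to reduce the additive constants, and so find the smallest number of outcomes for which risk aversion helps. Finally, both of our subroutines rely on the agents being identical. We do not know whether any advantage from risk aversion survives in a heterogeneous population.

\end{document}
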